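\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{xspace}
\usepackage[margin=1in]{geometry}

\newtheorem{prob}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\lsr{\texttt{LSR}\xspace}
\def\csr{\texttt{CSR}\xspace}

\begin{document}
\title{Stack Rearrangement by Radix Sort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goods kept in stacks can be reached only from the top, which makes them
costly to reorder. In the stack rearrangement problem there are $n\ge2$
full stacks and one empty stack, all of capacity $d$, and a pop-push
transfers one item between the tops of two stacks. Szegedy and Yu proved
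that $O(3^m nd)$ pop-pushes realize any rearrangement when $d\le n^{m/2}$.
Their proof recursively simulates shuffles of a Rubik Table, which are
planned by means of bipartite matchings.

We give a short direct proof with no matchings, no tables and no recursion
on the depth. Items that are not currently being sorted serve as scratch
space for an ordinary radix sort of the others. For all $n\ge2$ and
$d\ge1$, this sorts $n$ colors of $d$ items each in at most $130nd$
pop-pushes, and sorts labeled items in at most
$(130+4\lceil\log_n d\rceil)nd$ pop-pushes. Both bounds are optimal in the
worst case up to a constant factor, which closes the gap left open by
Szegedy and Yu. Independently, we record a brief proof, along classical
lines, of their Rubik Table theorem for planar and fat tables.
\end{abstract}

\section{Introduction}
Container yards and gravity-fed shelves save space by storing items in
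stacks, at the price that an item cannot move until everything above it
has moved. The \emph{stack rearrangement} problem of Han, Stiffler, Bekris
and Yu \cite{HSBY} measures this price. There are $n\ge2$ stacks filled to
their capacity $d$, and one empty buffer stack of the same capacity. The
items are to be sorted with few pop-pushes, either by color (\csr) or by
individual label (\lsr).

Han et al.\ solved \csr in $O(nd\log n)$ pop-pushes and \lsr in
$O(nd(\log n+\log d))$. Szegedy and Yu removed the logarithms whenever $d$
is at most a fixed power of $n$. Precisely, they showed
\cite[Theorem~4.1]{SY} that
\begin{equation}\label{e:sy}
\text{\lsr with $d\le n^{m/2}$, $m\ge0$, is solvable in $O(3^m nd)$
pop-pushes.}
\end{equation}
This is the theorem we set out to simplify. It contains the linear bound
for $d\le\lceil cn\rceil$, with $c$ fixed, which the earlier version
\cite{SYconf} of their paper names as its main result. We know of no
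subsequent simplification or improvement of \eqref{e:sy}.

The proof in \cite{SY} has several layers. Hall's theorem yields the
\emph{Rubik Table} theorem, by which a table can be sorted through column,
row and column shuffles. This is extended to ``fat'' tables, whose
shuffles are simulated on stacks when $n=d^2$. Overlapping groups of stacks
deal with values of $n$ that are not squares. Finally, a recursion
multiplies the admissible depth by $\sqrt n$ at each level, and its three
rounds of shuffles per level produce the factor $3^m$.

Each simulated shuffle in that proof returns all uninvolved items to their
places. Our proof drops this requirement. We select a constant fraction of
the colors, bring their items to the tops of the stacks, and allow the
remaining items to be scrambled. The selected items then behave like piles
of cards on a desk with room for $n$ piles: piles of at most $d$ cards can
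be split and merged for three pop-pushes per card. A two-digit radix sort
finishes the selected colors, and the remaining colors form a smaller
instance. Since piles may have unequal sizes, nothing needs to be balanced.
This removes the matchings and the divisibility conditions, and the
argument is the same for every $d$.

Several ideas come from earlier work. Borrowing the tops of other stacks,
and treating about $\sqrt n$ stacks at a time, are both done in \cite{SY}.
Our routine for a single stack (Lemma~\ref{l:sort}) is a common extension
of the two-key routine in \cite[Lemma~IV.2]{HSBY} and the routine for
$d\le n$ in \cite[Lemma~4.2]{SY}. Sorting part of the input with the rest
as scratch space, and then recursing on the rest, is the scheme of
QuickXsort \cite{EWW}; such internal buffers go back to Kronrod \cite{Kr}.
Radix sort \cite{Kn} and the half-full bound from bin packing are
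textbook material. What we add is the pile operation
(Lemma~\ref{l:regroup}) and the count showing that $n$ piles are room
enough (Proposition~\ref{p:round}).

The paper establishes the following, without relying on any cited result.
\begin{itemize}
\item For all $n\ge2$ and $d\ge1$, \csr is solvable in $130nd$ pop-pushes
and \lsr in $(130+4\lceil\log_n d\rceil)nd$ pop-pushes
(Theorem~\ref{t:main}). These match the known lower bounds up to constant
factors. Whether \csr always admits $O(nd)$ pop-pushes was asked in
\cite{SY}.
\item Statement \eqref{e:sy} holds with $(134+2m)nd$ in place of
$O(3^m nd)$ (Corollary~\ref{c:sy}).
\item The planar and fat Rubik Table theorems
\cite[Theorems~3.1 and~3.2]{SY} follow in a few lines from the case of two
rows (Theorem~\ref{t:rubik} and Corollary~\ref{c:fat}). This argument is
shorter than the one in \cite{SY}, but it is a variant of classical proofs
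and we claim no novelty for it.
\end{itemize}

Sec.~\ref{s:prelim} states the problems and recalls the lower bounds.
Sec.~\ref{s:rubik} treats Rubik Tables. Sec.~\ref{s:stack} proves the main
theorem and does not depend on Sec.~\ref{s:rubik}. Sec.~\ref{s:concl} lists
some remaining questions.

\section{Preliminaries}\label{s:prelim}
\subsection{Rubik Table Problems}
\begin{prob}[Rubik Table problem]
A table with $r$ rows and $n$ columns holds one item per cell, with $r$
items of each color $1,\dots,n$. A \emph{shuffle} permutes one row or one
column arbitrarily. Using shuffles, bring all items of color $i$ to column
$i$, for every $i$.
\end{prob}

In the \emph{labeled} version every item has its own target cell, and its
color is the column of that cell. In a \emph{fat} table there are
$n\times n$ cells with $K$ places each, and a shuffle permutes all $nK$
items of a row or a column.

\subsection{Stack Rearrangement}
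There are $n$ stacks holding $d\ge1$ items each, and an empty
\emph{buffer} stack. All have capacity $d$. A \emph{pop-push} takes the top
item of one stack to the top of another that is not full. Note that
whenever the buffer is empty, the other $n$ stacks are full.

\begin{prob}[Colored stack rearrangement, \csr]
There are $d$ items of each color $1,\dots,n$. Using pop-pushes, bring all
items of color $i$ to stack $i$, for every $i$.
\end{prob}

\begin{prob}[Labeled stack rearrangement, \lsr]
Each of the $nd$ items has its own target position in the $n$ stacks.
Using pop-pushes, bring every item to its target.
\end{prob}

For $n=1$ the order of the items cannot be changed, so \lsr requires
$n\ge2$. The following bounds are from \cite{HSBY,SY}. They serve only to
show that our upper bounds have the right order.

\begin{proposition}[Lower bounds for \csr and \lsr]\label{p:lb}
For $n\ge2$, in the worst case \csr needs at least $nd$ pop-pushes and
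\lsr needs $\Omega(nd(1+\log_n d))$.
\end{proposition}
\begin{proof}
If stack $i$ is filled with color $i+1$ (modulo $n$), every item must move.
For \lsr, there are at most $(n+1)^{2t}$ sequences of at most $t$
pop-pushes. Since pop-pushes are reversible, each sequence solves at most
one of the $(nd)!$ instances. Some instance therefore needs
$t\ge\log((nd)!)/(2\log(n+1))=\Omega(nd\log_n(nd))$.
\end{proof}

\section{An Algorithm for Rubik Table Problems}\label{s:rubik}
The case $r=n$ of the following statement is \cite[Theorem~3.1]{SY}.

\begin{theorem}[Shuffle algorithm for Rubik Tables]\label{t:rubik}
An $r\times n$ Rubik Table can be sorted by color with $n$ column shuffles
and then $r$ row shuffles. A further $n$ column shuffles sort it by label.
\end{theorem}

The theorem is a form of K\H{o}nig's decomposition of a regular bipartite
multigraph into perfect matchings \cite{Ko}. Repairing two classes of edges
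at a time is a standard route to such results; see
\cite[Lemma~3.4]{BPSU} for a recent account. We believe the induction on
exchanges used below to be folklore as well. Call a row \emph{complete} if
it contains each color once.

\begin{lemma}[Two rows]\label{l:two}
If two rows together contain each color twice, then swaps within columns
make both rows complete.
\end{lemma}
\begin{proof}
View each column as an edge, possibly a loop, joining the two colors it has
in these rows. Every color has degree two, so the edges form disjoint
cycles. Orient each cycle. In every column, put the tail of the edge in the
first row and the head in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rubik}]
Call an arrangement \emph{good} if column shuffles can make all its rows
complete. This depends only on which items lie in each column. An
arrangement sorted by color is good, and every arrangement arises from it
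by repeatedly exchanging two items. We show that exchanging items $x$ and
$y$ preserves goodness. We may assume that all rows are complete before the
exchange. If $x$ and $y$ share a row, all rows stay complete. Otherwise only
their two rows change, and Lemma~\ref{l:two} repairs them.

Thus every arrangement is good. Once the rows are complete, one shuffle per
row sends each item to the column of its color. One more shuffle per column
sends labeled items to their cells.
\end{proof}

\begin{corollary}[Shuffle algorithm for fat Rubik Tables]\label{c:fat}
An $n\times n$ fat table can be sorted by color in $2n$ shuffles and by
label in $3n$ shuffles.
\end{corollary}
\begin{proof}
Regard each fat row as $K$ ordinary rows and apply Theorem~\ref{t:rubik}
with $r=nK$. One shuffle of a fat row performs the shuffles of all its $K$
ordinary rows.
\end{proof}

\section{Algorithms for Stack Rearrangement}\label{s:stack}
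\begin{theorem}[Pop-push algorithms for \csr and \lsr]\label{t:main}
For all $n\ge2$ and $d\ge1$, \csr can be solved with at most $130nd$
pop-pushes, and \lsr with at most $(130+4\lceil\log_n d\rceil)nd$
pop-pushes.
\end{theorem}

Two operations are needed. Sec.~\ref{s:one} sorts inside one stack, and
Sec.~\ref{s:piles} moves items between stacks. They are combined for \csr
in Sec.~\ref{s:csr} and for \lsr in Sec.~\ref{s:lsr}.

\subsection{Sorting a Single Stack}\label{s:one}
\begin{lemma}[Stable sort by $n$ keys]\label{l:sort}
Suppose that the buffer is empty and that each item of a stack $S$ has a
key in $\{1,\dots,n\}$. With at most $4d$ pop-pushes, $S$ can be sorted by
key, smallest on top, so that items with equal keys keep their order and
all other stacks end unchanged.
\end{lemma}
\begin{proof}
Let $T_1,\dots,T_{n-1}$ be the other full stacks and $T_n$ the buffer. Let
$c_j$ be the number of items of $S$ with key $j$.
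\begin{enumerate}
\item For each $j<n$, move $c_j$ items from $T_j$ to the buffer. Since
$\sum_j c_j=d$, every $T_j$, including $T_n$, now has exactly $c_j$
vacancies.
\item Empty $S$, pushing each item with key $j$ onto $T_j$.
\item For $j=n,\dots,1$, move $c_j$ items from $T_j$ back to $S$.
\item Undo step 1.
\end{enumerate}
Each step takes at most $d$ pop-pushes. The items with a given key are
reversed twice, so they keep their order.
\end{proof}

\subsection{Splitting and Merging Piles}\label{s:piles}
Declare some of the items \emph{active} and call the others \emph{filler}.
We will not keep track of the filler.

\begin{definition}[Tidy arrangement, pile]
An arrangement is \emph{tidy} if the buffer is empty and, in every stack,
all active items lie above all filler. A \emph{pile} of a tidy arrangement
is the set of active items in one stack, provided this set is nonempty.
\end{definition}

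\begin{lemma}[Regrouping]\label{l:regroup}
In a tidy arrangement, choose piles with $p\le d$ items in total, and
partition these items arbitrarily into nonempty parts. Suppose that the
parts and the unchosen piles together number at most $n$. Then at most $3p$
pop-pushes give a tidy arrangement whose piles are the parts and the
unchosen piles.
\end{lemma}
\begin{proof}
Move the chosen piles to the buffer. Among the other $n$ stacks, call those
without active items \emph{free}. By hypothesis we can assign each part its
own free stack. Let the \emph{demand} of a free stack be the size of its
part, or $0$ if it has none.

The demands sum to $p$, and so do the vacancies of the free stacks. Hence,
as long as some free stack has fewer vacancies than its demand, another has
more. The former is not empty and the latter is not full, so we can move a
filler item from the former to the latter. This lowers the total shortfall
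by one. After at most $p$ such moves, every free stack has exactly as many
vacancies as it demands. Now empty the buffer, pushing each item onto the
stack assigned to its part.
\end{proof}

In particular, for three pop-pushes per item, we may \emph{merge} piles of
total size at most $d$, and we may \emph{split} a pile in any way that
leaves at most $n$ piles overall.

\begin{corollary}[Packing]\label{c:pack}
A family of piles with $s$ items in total can be merged into fewer than
$1+2s/d$ piles using at most $3s$ pop-pushes. If $0<s\le d$, the result is
a single pile.
\end{corollary}
\begin{proof}
Before moving anything, put each pile in a group of its own, and keep
uniting two groups whenever they have at most $d$ items together. In the
end, all groups but at most one have more than $d/2$ items. Merge each
group into one pile.
\end{proof}

\subsection{Linear Pop-Push Algorithm for \csr, Arbitrary $d$}\label{s:csr}
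\begin{proposition}[Sorting a constant fraction of the colors]
\label{p:round}
Let $n\ge2$ and $k=\max\{1,\lfloor\sqrt{n/7}\rfloor\}$. In any \csr
instance, $k^2$ of the colors can be brought to their target stacks with at
most $130k^2d$ pop-pushes, leaving the buffer empty.
\end{proposition}
\begin{proof}
We have $k^2\le n<7(k+1)^2\le28k^2$, and $7k^2\le n$ if $k\ge2$. Choose
$k^2$ colors, name them by pairs of digits $(a,b)\in\{1,\dots,k\}^2$, and
declare their $k^2d$ items active.

To \emph{distribute} a family of $f$ piles by a digit, first split each
pile according to the value of that digit. Then, separately for each value,
pack the pieces with that value by Corollary~\ref{c:pack}. This costs at
most six pop-pushes per item, and the family never forms more than $kf$
piles along the way. The algorithm is given in Table~\ref{tab:phases}.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}
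\begin{tabularx}{\linewidth}{l l X r}
\hline
 & Phase & Action & Cost at most\\ \hline
1. & Preparation: & Make the arrangement tidy by applying
Lemma~\ref{l:sort}, with two keys, to every stack. Pack all piles; at most
$2k^2$ remain. & $4nd+3k^2d$\\ \hline
2. & First digit: & Divide the piles into $k$ batches of at most $2k$
piles. Distribute the batches by the first digit, one batch at a time.
& $6k^2d$\\ \hline
3. & Second digit: & For $a=1,\dots,k$ in turn, distribute the family of
all piles with first digit $a$ by the second digit. & $6k^2d$\\ \hline
4. & Placement: & For each active color not yet in its target stack, swap
the contents of its stack and its target through the buffer.
& $3k^2d$\\ \hline
\end{tabularx}
\caption{\label{tab:phases}Sorting $k^2$ colors. Phases 2 and 3 are skipped
if $k=1$.}
\end{table}

Each packing in Phase~3 (or the packing in Phase~1, if $k=1$) involves
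exactly the $d$ items of one color, so it produces a single pile. Thus each
active color fills a stack when Phase~4 begins. A swap in Phase~4 takes
$3d$ pop-pushes and disturbs no active color placed earlier. The total cost
is at most $4nd+18k^2d\le130k^2d$.

It remains to check, for $k\ge2$, that the splits are allowed. It suffices
that there are never more than $7k^2$ piles. Let $s_{ia}$ count the items
of batch $i$ with first digit $a$, so that $\sum_i s_{ia}=kd$. Over all
batches, the number of piles with first digit $a$ that Phase~2 outputs is
at most
\[
\sum_{i=1}^{k}\Bigl(1+\frac{2s_{ia}}{d}\Bigr)=3k .
\]
So during Phase~2 the finished batches form at most $3k^2$ piles, the
current batch at most $k\cdot2k$, and the waiting batches at most $2k^2$.
The sum is $7k^2$. During Phase~3 the current family forms at most
$k\cdot3k$ piles and each other family at most $3k$, for a sum of at most
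$6k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main} for \csr]
We use induction on $n$; for $n\le1$ nothing needs to move. For $n\ge2$,
apply Proposition~\ref{p:round} and set the $k^2$ finished stacks aside.
The other stacks and the buffer form a \csr instance with $n-k^2$ colors.
The total cost is at most $130k^2d+130(n-k^2)d=130nd$.
\end{proof}

\subsection{Pop-Push Algorithm for \lsr, Arbitrary $d$}\label{s:lsr}
\begin{proof}[Proof of Theorem~\ref{t:main} for \lsr]
Color each item by its target stack and solve the resulting \csr instance.
Write the target depth of each item, a number in $\{0,\dots,d-1\}$, with
$\lceil\log_n d\rceil$ digits in base $n$. Apply Lemma~\ref{l:sort} to each
stack once per digit, starting with the least significant. By stability,
after $j$ passes the stack is sorted by the last $j$ digits. All items
therefore reach their targets, at an additional cost of at most
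$4nd\lceil\log_n d\rceil$.
\end{proof}

Every step above is explicit, so the pop-pushes can be computed in time
polynomial in $n$ and $d$. We now recover Theorems~4.1 and~4.2 of
\cite{SY}.

\begin{corollary}[The Szegedy--Yu bounds]\label{c:sy}
Let $n\ge2$. For every real $m\ge0$, \lsr with $d\le n^{m/2}$ can be solved
with at most $(134+2m)nd\le134\cdot3^m nd$ pop-pushes. For every fixed
$c>0$, \lsr with $d\le\lceil cn\rceil$ can be solved with $O(nd)$
pop-pushes.
\end{corollary}
\begin{proof}
In the first case $4\lceil\log_n d\rceil\le2m+4$, and $1+m\le3^m$. In the
second, $d\le(c+1)n$, so $\log_n d\le1+\log_2(c+1)$.
\end{proof}

\section{Conclusion and Discussion}\label{s:concl}
Once the items awaiting their turn may be scrambled, stack rearrangement
reduces to radix sort. By Theorem~\ref{t:main} and Proposition~\ref{p:lb},
the worst-case cost for $n\ge2$ is $\Theta(nd)$ for \csr and
$\Theta(nd(1+\log_n d))$ for \lsr. Several finer questions remain.

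\textbf{The constant.} We chose the parameters to keep the counting short.
For shallow stacks the explicit bounds of \cite{SY} are smaller than ours;
for example, they report $27nd$ when $d=\sqrt n$. What is the least $C$ for
which $Cnd$ pop-pushes solve every \csr instance?

\textbf{Additional buffers.} Szegedy and Yu ask how many buffers make \csr
linear, and Theorem~\ref{t:main} shows that one is enough. For \lsr with
$b\le n$ buffers, the proof of Proposition~\ref{p:lb} applies with $n+b$ in
place of $n+1$, so the worst-case order does not change. How the constants
depend on $b$ is not settled here.

\textbf{Exact optimization.} Geft \cite{Ge} proved that minimizing the
number of pop-pushes for labeled items is NP-hard, already at depth $3$.
That reduction uses many empty stacks. It would be interesting to have one
for full stacks with a single buffer.

\end{document}
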